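# Every Density Needs the Same Coreset Size: A Zador Theorem for $k$-Clustering Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work obtains small coresets for $(k,z)$-clustering by assuming that the data come from a well-behaved distribution. We determine how much such assumptions can achieve when the dimension $d$ is fixed and the number of centers is large.

For every $\varepsilon\in(0,1)$ there is a constant $\Phi_{d,z}(\varepsilon)$ such that the smallest $\varepsilon$-coreset of $n$ i.i.d. points, $k\ll n\le e^{o(k)}$, has size $(\Phi_{d,z}(\varepsilon)+o(1))k$ with high probability. The constant does not depend on the distribution. It is the same for every law with a nonzero absolutely continuous part and a finite moment of order greater than $z$. Hence subgaussianity, smoothness and log-concavity cannot save even one percent of the points, whatever construction is used. We also prove that $\Phi_{d,z}(\varepsilon)=\Omega(\varepsilon^{-2d/(d+3)})$, that this is tight up to logarithmic factors for $k$-median and $k$-means, and that $\Phi_{1,2}(\varepsilon)\sim\sqrt{3/(2\varepsilon)}$.

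## 1 Introduction

A coreset replaces a large dataset by a small weighted subset on which an objective can be evaluated almost exactly. In $(k,z)$-clustering, the objective is the sum of the $z$-th powers of the distances from the data to the nearest of $k$ centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An $\varepsilon$-coreset preserves this cost within a factor $1\pm\varepsilon$ for all choices of centers [HM04].

In unrestricted dimension, the worst-case size is $\tilde\Theta(\min\{k^{(2z+2)/(z+2)}\varepsilon^{-2},k\varepsilon^{-z-2}\})$ [HHLX26]. Low dimensions behave differently. For the geometric median in fixed dimension the size is $\tilde\Theta(\varepsilon^{-d/(d+1)})$ [AS24]. For $k$-median on the line, a lower bound $\Omega(k/\sqrt\varepsilon)$ [BBH+20] was improved to the essentially tight $\Omega(k/\varepsilon)$ for $k\ge2$ [HHHW23].

Several works look beyond the worst case, at stable instances [BCP+24] or at samples from mixtures [HHX26]. Our starting point is the work of Chakraborty, Mukherjee, Revankar and Tran [CMRT26]. Under assumptions on the data distribution, including subgaussianity, they use determinantal sampling to obtain a bound stated as $\tilde O(k^{d/(d+1)}\varepsilon^{-2d/(d+1)})$. The wavelet kernels of [TGBG26] have a smaller variance, which corresponds to the exponent $2d/(d+2)$ for smooth positive densities on a cube.

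These results leave two questions. How small can a coreset for a *given* distribution be? And which properties of the distribution make it smaller?

**Our Contribution.** We answer both questions, up to a factor $1+o(1)$, in the regime of many centers.

**Theorem 1.1 (Informal).** *Fix $d$, $z$ and $\varepsilon$. Draw the data from any fixed distribution on $\mathbb R^d$ that is not purely singular and has a finite moment of order greater than $z$. As $k\to\infty$, the smallest $\varepsilon$-coreset has $(\Phi_{d,z}(\varepsilon)+o(1))k$ points, where $\Phi_{d,z}$ does not depend on the distribution. For $1\le z\le2$ we have $\Phi_{d,z}(\varepsilon)=\tilde\Theta(\varepsilon^{-2d/(d+3)})$.*

The formal statements are Theorems 3.3 and 4.1. The lower bound holds for each distribution separately, and for arbitrary subsets and nonnegative weights, so it covers every determinantal sampler. The upper bound needs no smoothness and allows heavy tails, and for $z\le2$ its exponent is smaller than both $2d/(d+1)$ and $2d/(d+2)$. For $k$-means on the line we find the leading constant: for small $\varepsilon$, about $k\sqrt{3/(2\varepsilon)}$ points are necessary and sufficient. To our knowledge, these are the first bounds for $k$-clustering coresets that are sharp to a factor $1+o(1)$.

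The closest classical result is Zador's theorem [Zad82, BW82, GL00]. It says that the optimal cost for a density $p$ is asymptotic to a constant times $\|p\|_{d/(d+z)}k^{-z/d}$. We use its local scaling, under which every density looks uniform. Zador's theorem, however, concerns a single optimal center set. A coreset must handle all center sets, including those that crowd into one region and leave large holes elsewhere. Its guarantee therefore does not automatically pass to subregions, and local coresets for a few centers each do not automatically combine.

On the technical side, we introduce *templates*, which are coresets for a cube that withstand random queries with a bounded *expected* number of centers. We show that a coreset for any distribution yields a template, and that a template yields a coreset for any other distribution. Conceptually, these steps borrow boundary functionals [Yuk98], portals [ARR98] and Shapley–Folkman rounding [Sta69]. To estimate $\Phi$ we adapt Beck's Fourier method [BC87] and Haber's antithetic quadrature [Hab67]. The exponent $2d/(d+3)$ is familiar from the approximation of zonoids [BLM89, Mat96].

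## 2 Preliminaries

**Notations.** Fix $d\ge1$ and a real $z\ge1$. The letters $A,a$ denote positive constants that depend only on $d,z$ and may change from line to line. Subscripts record further dependence. We write $g_C(x)=\operatorname{dist}(x,C)$, $f_C=g_C^z$ and $\rho(f)=\int f\,d\rho$. The number of atoms of a measure $\nu$ is $\#\nu$. Let $I=[0,1]^d$, and let $\lambda$ be Lebesgue measure on $I$. For each $\delta\in(0,1)$, fix $A_\delta\ge1$ such that
$$|x^z-y^z|\le\delta\min(x,y)^z+A_\delta|x-y|^z\qquad(x,y\ge0).\tag{1}$$

**$(k,z)$-Clustering and Coresets.** We identify a dataset with its empirical measure.

**Definition 2.1 (Coreset).** An *$\varepsilon$-coreset* of a finite measure $\rho$ is a finitely supported measure $S\ge0$ with $\operatorname{supp}S\subseteq\operatorname{supp}\rho$ and
$$|S(f_C)-\rho(f_C)|\le\varepsilon\rho(f_C)\qquad\text{for all }C\subset\mathbb R^d,\ 1\le|C|\le k.$$
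The least possible $\#S$ is denoted by $M_k(\rho,\varepsilon)$.

Sending a single center to infinity shows that the total masses of $S$ and $\rho$ agree within a factor $1\pm\varepsilon$.

**Templates.** Let $\nu_1,\dots,\nu_N$ be finitely supported nonnegative measures on $I$. We regard the list as a random measure $\nu=\nu_J$, with $J$ uniform on $\{1,\dots,N\}$. For $t\ge1$, a *$t$-query* is a random nonempty finite set $C\subset\mathbb R^d$, arbitrarily dependent on $J$, with $\mathbb E|C|\le t$ and $\mathbb E\lambda(f_C)<\infty$. Every $t$-query satisfies
$$\mathbb E\lambda(f_C)\ge\mathbb E\lambda(f_{C\cup\partial I})\ge a\,t^{-z/d}.\tag{2}$$
Indeed, balls of radius $a(1+|C|)^{-1/d}$ around the centers cover at most half of $[\frac14,\frac34]^d$, and Jensen's inequality applies.

**Definition 2.2 (Template).** We call $\nu$ a *$(t,\varepsilon)$-template* if every $t$-query satisfies
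$$|\mathbb E(\nu-\lambda)(f_C)|\le\varepsilon\,\mathbb E\lambda(f_C).$$
We call it a *wired $(t,\varepsilon)$-template* if this holds with $f_{C\cup\partial I}$ in place of $f_C$. For $0<\varepsilon<1$, define
$$\Phi(\varepsilon)=\Phi_{d,z}(\varepsilon)=\liminf_{t\to\infty}\ \inf\{\mathbb E\#\nu/t:\ \nu\text{ is a }(t,\varepsilon)\text{-template}\}.$$

As for coresets, a $(t,\varepsilon)$-template has $|\mathbb E\nu(I)-1|\le\varepsilon$. The function $\Phi$ is nonincreasing. It is finite, because by (1) and (2), moving $\lambda$ to a grid of spacing $a_\varepsilon t^{-1/d}$ gives a template. The query $\operatorname{supp}\nu\cup\{0\}$ shows that $\Phi\ge1$.

## 3 The Optimal Coreset Size beyond Worst-Case

### 3.1 General template guarantees

Our reductions each lose a little accuracy. The following fact, proved in Appendix A.1, makes this harmless.

**Proposition 3.1.** *The function $\Phi$ is continuous on $(0,1)$.*

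Throughout this section, $\delta>0$ is sufficiently small in terms of $d,z$, and $K\ge2$. Choose $\eta=\eta(\delta,K)\le1$ with $KA_\delta(3\sqrt d\,\eta)^z\le\delta$. Given $t$, set
$$h=1/\lceil t^{1/d}/\eta\rceil,\qquad\Gamma=I\cap h\mathbb Z^d,\qquad\Gamma_0=\Gamma\cap\partial I.$$
We take $t$ large in terms of $\delta,K$, so that in particular $|\Gamma_0|\le\delta t$.

For $X,Y\ge0$, write $X\approx Y$ if $|X-Y|\le A\delta(X+Y+t^{-z/d})$. Such relations can be chained a bounded number of times. If $\rho$ is a random measure on $I$ and $g,g'\ge0$ are random functions, (1) gives
$$\mathbb E\rho(I)\le K,\quad|g-g'|\le3\sqrt d\,h\quad\Longrightarrow\quad\mathbb E\rho(g^z)\approx\mathbb E\rho(g'^z).\tag{3}$$
Directly from the definition,
$$X\approx X',\ \ Y\approx Y',\ \ |X'-Y'|\le\varepsilon Y'\quad\Longrightarrow\quad|X-Y|\le\varepsilon Y+A\delta(Y+t^{-z/d}).\tag{4}$$

Cutting up a coreset will give a wired template, whereas building a coreset requires an ordinary one. The next proposition connects the two.

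**Proposition 3.2 (Removing the wiring).** *Let $0<\varepsilon<1$ and $t\ge t_0(\delta,K)$. If $\nu$ is a wired $(t,\varepsilon)$-template with $\mathbb E\nu(I)\le K$, then there is a $((1-\delta)t,\varepsilon+A\delta)$-template $\nu^*$ with $\mathbb E\#\nu^*\le\mathbb E\#\nu+\delta t$.*

*Proof.* Let $w=g_{\partial I}$, and let $\gamma$ be a sufficiently small constant multiple of $\delta\eta^d$. Partition $I$, independently of $t$, into congruent cubic cells of diameter at most $\delta^2\gamma$. Call a cell *inner* if it meets $\{w\ge\gamma\}$.

*Step 1: inner cells have nearly the right mass.* Let $\mathcal B$ be the event that some inner cell $T$ has $|\nu(T)-\lambda(T)|>(\varepsilon+\delta)\lambda(T)$. We claim that $\mathbb P(\mathcal B)\to0$ as $t\to\infty$, uniformly in $\nu$ and $\varepsilon$.

Fix an inner cell $T$. Let $T^+$ be its $r$-neighborhood and let $T^-=\{y:B(y,r)\subseteq T\}$. Choose $r<\gamma/8$ so that $\lambda(T^+\setminus T^-)\le\delta\lambda(T)/4$. For $y\in T^+$ put $\psi_y(x)=(r-|x-y|)_+^z$.

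Let $\Lambda$ be an $At^{-1/d}$-net of $I$ with at most $t$ points. Given an event $\mathcal E$, use the query $C=\Lambda\setminus B(y,r)$ on $\mathcal E$ and $C=\Lambda$ otherwise. Then $f_{C\cup\partial I}=1_{\mathcal E}\psi_y+O(t^{-1/d})$ uniformly on $I$, so
$$|\mathbb E\,1_{\mathcal E}(\nu-\lambda)(\psi_y)|\le\varepsilon\,\mathbb P(\mathcal E)\lambda(\psi_y)+AKt^{-1/d}.$$
The number $c=\lambda(\psi_y)$ does not depend on $y$, and $\int_{T^-}\psi_y\,dy\le c1_T\le\int_{T^+}\psi_y\,dy$. Integrating in $y$ gives
$$(1-\varepsilon)\mathbb P(\mathcal E)\lambda(T^-)-o(1)\le\mathbb E\,1_{\mathcal E}\nu(T)\le(1+\varepsilon)\mathbb P(\mathcal E)\lambda(T^+)+o(1).$$
For each of the events $\mathcal E=\{\pm(\nu-\lambda)(T)>(\varepsilon+\delta)\lambda(T)\}$, this yields $\mathbb P(\mathcal E)\,\delta\lambda(T)/2\le o(1)$. The claim follows.

*Step 2: the new template.* Define a random cutoff and a measure by
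$$\chi=\frac{1_{\mathcal B^c}}\gamma\int_\gamma^{2\gamma}1_{\{w>b\}}\,db,\qquad\nu'=\chi\nu+(1-\chi)\lambda.$$
Obtain $\nu^*$ from $\nu'$ by moving $(1-\chi)\lambda$ to the nearest points of $\Gamma$. The new atoms lie in the set $\Gamma'$ that equals $\Gamma$ on $\mathcal B$ and $\Gamma\cap\{w\le3\gamma\}$ otherwise. For large $t$,
$$\mathbb E|\Gamma'|\le A(\gamma+h+\mathbb P(\mathcal B))h^{-d}\le\delta t.$$

*Step 3: its error.* Let $C$ be a $(1-\delta)t$-query, $g=g_C$ and $Y=\mathbb E\lambda(g^z)$. By (2), $t^{-z/d}\le AY$. We have $(\nu'-\lambda)(g^z)=(\nu-\lambda)(\chi g^z)$ and $\chi g^z=H+F$, where
$$H=\frac{1_{\mathcal B^c}}\gamma\int_\gamma^{2\gamma}\min\{g,(w-b)_+\}^z\,db,\qquad F=\frac{1_{\mathcal B^c}}\gamma\int_{(w-2\gamma)_+}^{(w-\gamma)_+}(g^z-v^z)_+\,dv.$$

To handle $H$, draw $b$ uniformly and independently from $[\gamma,2\gamma]$. Let $C'=C\cup\Gamma$ on $\mathcal B$, and $C'=C\cup(\Gamma\cap\{w\le b\})$ otherwise. Since $C'\subseteq C\cup\Gamma'$, this is a $t$-query. The function $g_{C'\cup\partial I}$ is within $\sqrt d\,h$ of $1_{\mathcal B^c}\min\{g,(w-b)_+\}$. By (3) and (4),
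$$|\mathbb E(\nu-\lambda)(H)|\le\varepsilon\,\mathbb E\lambda(H)+A\delta Y.$$

The function $F$ vanishes on $\mathcal B$ and outside the inner cells. It satisfies $0\le F\le g^{z+1}/\gamma$ and $|\nabla F|\le Ag^z/\gamma$. There are two kinds of inner cell $T$.

- If $\sup_Tg\le\delta\gamma$, then $g\le w$ and $F\le\delta f_{C\cup\partial I}$ on $T$. Together, these cells contribute an expected error of at most $\delta\,\mathbb E(\nu+\lambda)(f_{C\cup\partial I})\le3\delta Y$.
- Otherwise $\inf_Tg\ge(1-\delta)\sup_Tg$, and $F$ oscillates on $T$ by at most $A\delta^2\inf_Tg^z$. Off $\mathcal B$, comparing $F$ with $\inf_TF$ gives $|(\nu-\lambda)(1_TF)|\le\varepsilon\lambda(1_TF)+A\delta\lambda(1_Tg^z)$.

Summing these estimates and using $H+F\le g^z$, we get $|\mathbb E(\nu'-\lambda)(g^z)|\le(\varepsilon+A\delta)Y$. By (1), passing to $\nu^*$ adds at most $\delta Y+\delta t^{-z/d}\le A\delta Y$. ∎

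### 3.2 Euclidean $(k,z)$-clustering of i.i.d. data

Let $\mu$ be a probability measure on $\mathbb R^d$, and let $\mu_n$ be the empirical measure of $n=n(k)$ independent samples. We assume:

- **(A.1)** The absolutely continuous part $p(x)\,dx$ of $\mu$ is nonzero.
- **(A.2)** $\int|x|^{z+\theta}\,d\mu<\infty$ for some $\theta>0$.
- **(A.3)** $n/k\to\infty$ and $\log n=o(k)$.

**Theorem 3.3 (Universal coreset size).** *Under (A.1)–(A.3), for every $\varepsilon\in(0,1)$,*
$$M_k(\mu_n,\varepsilon)/k\longrightarrow\Phi_{d,z}(\varepsilon)\qquad\text{in probability as }k\to\infty.$$
*If $\mu$ has bounded support, the condition $\log n=o(k)$ may be dropped, and $\mu_n$ may also be replaced by $\mu$.*

The proof divides most of the data into almost uniform blocks, sized so that all blocks have the same cost scale. Consider disjoint half-open cubes $Q_1,\dots,Q_N$ with sides $\ell_i$, and a number $\tau>0$. Put $m_i=\tau\ell_i^{-z}$ and $\mathcal O=\mathbb R^d\setminus\bigcup_iQ_i$. Let $\phi_i$ rescale $\overline{Q_i}$ onto $I$. For a measure $\rho$, let $\rho^i$ be the image of $m_i^{-1}\rho|_{Q_i}$ under $\phi_i$. Then
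$$\frac{\rho(f_C)}{\tau N}=\frac1N\sum_{i=1}^N\rho^i(f_{\phi_iC})+\frac{\rho(1_{\mathcal O}f_C)}{\tau N}.\tag{5}$$

**Lemma 3.4 (Blocks).** *In each setting of Theorem 3.3 there is $K=K(\mu,\delta)\ge2$ with the following property. Fix $t\ge1$ and an integer $N_1\ge1$. With probability tending to one, there are cubes and a number $\tau$ as above, with $N$ divisible by $N_1$, and a set $D\subseteq\mathcal O\cap\operatorname{supp}\mu_n$, such that:*

*(a) $(1-\delta)k\le Nt\le k$, and $Nm_i\ge2/K$ for all $i$.*

*(b) For all $i$, $\operatorname{supp}\mu_n^i$ is an $h$-net of $I$, and every $1$-Lipschitz $g\ge0$ satisfies*
$$|\mu_n^i(g^z)-\lambda(g^z)|\le2\delta(\lambda(g^z)+t^{-z/d}).$$

*(c) $|D|\le\delta k$ and $A_\delta\,\rho(1_{\mathcal O}f_D)\le\delta\tau Nt^{-z/d}$, both for $\rho=\mu_n$ and for every $\varepsilon$-coreset $\rho$ of $\mu_n$.*

The lemma is proved in Appendix A.2. Below we work on its event, and expectations are over $J$ and the query only.

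*Proof of Theorem 3.3.* **Upper bound.** Fix $0<\varepsilon'<\varepsilon$. Choose a large $t_1$ and a $(t_1,\varepsilon')$-template $\nu_1,\dots,\nu_{N_1}$ with $\mathbb E\#\nu\le(\Phi(\varepsilon')+\delta)t_1$. Apply Lemma 3.4 with $t=(1-3\delta)t_1$, and repeat the list periodically to length $N$.

Move each atom of $\nu_i$ by at most $h$ into $\operatorname{supp}\mu_n^i$, pull it back by $\phi_i$, and multiply its weight by $m_i$. Add the measure $\mu_n|_{\mathcal O}$, moved to the nearest points of $D$. The resulting measure $S$ is supported on the data, and
$$\#S\le\Big(\frac{\Phi(\varepsilon')+\delta}{1-3\delta}+\delta\Big)k.$$

Let $1\le|C|\le k$. Let $C_i$ consist of the points of $\phi_iC$ in the interior of $I$, together with a nearest point of $\phi_iC$ to each point of $\Gamma_0$. A segment from $x\in I$ to a center outside the interior meets $\partial I$, and so passes within $\sqrt d\,h$ of $\Gamma_0$. Hence
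$$g_{\phi_iC}\le g_{C_i}\le g_{\phi_iC}+2\sqrt d\,h\quad\text{on }I.$$
Also $\mathbb E|C_J|\le k/N+\delta t\le t_1$, so the template guarantee applies to $C_J$.

Let $X$ and $Y$ be the contributions of the blocks to $S(f_C)/(\tau N)$ and $\mu_n(f_C)/(\tau N)$. By (3), (5) and (b), $X\approx\mathbb E\nu(f_{C_J})$ and $Y\approx\mathbb E\lambda(f_{C_J})$. By (2) and (4), $Y\ge at^{-z/d}$ and $|X-Y|\le(\varepsilon'+A\delta)Y$. By (1) and (c), moving $\mu_n|_{\mathcal O}$ changes its cost by at most
$$\delta\mu_n(1_{\mathcal O}f_C)+\delta\tau Nt^{-z/d}\le A\delta\mu_n(f_C).$$
Thus $S$ is an $\varepsilon$-coreset once $\delta$ is small. Let $\delta\to0$, then let $\varepsilon'\uparrow\varepsilon$ and use Proposition 3.1.

**Lower bound.** Fix $\varepsilon'\in(\varepsilon,1)$, take $\delta$ small in terms of $\varepsilon'-\varepsilon$, and apply Lemma 3.4 with a large fixed $t$ and $N_1=1$. Let $S$ be any $\varepsilon$-coreset of $\mu_n$, and put $\nu_i=S^i$. Since $S$ has mass at most $2$, (a) gives $\mathbb E\nu(I)\le K$. We claim that $\nu$ is a wired $((1-3\delta)t,\varepsilon+A\delta)$-template for large $k$.

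First take deterministic nonempty sets $C_i\subseteq\Gamma$ with $\sum_i|C_i|\le(1-2\delta)k$. The set
$$C^*=D\cup\bigcup_i\phi_i^{-1}(C_i\cup\Gamma_0)$$
has at most $k$ points. Its only centers in the interior of $Q_i$ come from $C_i$. Therefore $g_{\phi_iC^*}$ is within $\sqrt d\,h$ of $g_{C_i\cup\partial I}$ on $I$. By (3), (5), (b) and (c),
$$\frac{S(f_{C^*})}{\tau N}\approx\mathbb E\nu(f_{C_J\cup\partial I}),\qquad\frac{\mu_n(f_{C^*})}{\tau N}\approx\mathbb E\lambda(f_{C_J\cup\partial I}).$$
The coreset property, (2) and (4) now give, for $C=C_J$,
$$\pm\mathbb E(\nu-\lambda)(f_{C\cup\partial I})-(\varepsilon+A\delta)\,\mathbb E\lambda(f_{C\cup\partial I})\le0.\tag{6}$$

Next, fix a sign and maximize the left side of (6) over all $(1-3\delta)t$-queries $C\subseteq\Gamma$. The objective is linear in the $N$ conditional laws of $C$ given $J$. These range over a product of simplices cut by one half-space. An optimal vertex lies on an edge of the product, so all the laws but at most one are point masses. Replace the exceptional law by its best atom. The objective does not decrease, and the resulting deterministic sets satisfy
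$$\sum_i|C_i|\le(1-3\delta)k+|\Gamma|\le(1-2\delta)k$$
for large $k$. So (6) holds for all these queries.

Finally, projecting an arbitrary query onto $I$ does not change $g_{C\cup\partial I}$ on $I$. Rounding it to $\Gamma$ and applying (2)–(4) proves the claim.

Proposition 3.2 now gives a $((1-4\delta)t,\varepsilon')$-template with at most $\#S/N+\delta t$ atoms on average. If $t$ was chosen large enough, the definition of $\Phi$ and (a) yield
$$(\Phi(\varepsilon')-\delta)(1-4\delta)\le\frac{\#S}{(1-\delta)k}+\delta.$$
Let $\delta\to0$, then let $\varepsilon'\downarrow\varepsilon$ and use Proposition 3.1. ∎

**Discussion of the Assumptions.**

**Remark 1 (On (A.1)–(A.3)).** Every subgaussian distribution with a density satisfies (A.1) and (A.2). Assumption (A.1) cannot be dropped, since a finitely supported law has coresets of bounded size. The condition $n/k\to\infty$ cannot be replaced by $n\ge ck$ for a fixed $c$, since $M_k\le n$ while $\Phi$ is unbounded. The condition $\log n=o(k)$ only limits the number of distance scales in the tail of the sample. We do not know whether it is necessary.

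**Remark 2 (Dependence on $k$).** The constants in [CMRT26, Theorem 3.1] depend on a lower bound for the optimal average cost. On bounded data that cost is $O(k^{-z/d})$. The factor $k^{d/(d+1)}$ in their informal theorem therefore does not describe the growth in $k$ for a fixed distribution, for which the optimal growth is linear.

**Remark 3 (Scope).** Theorem 3.3 fixes $\mu$ and $\varepsilon$ before $k\to\infty$, and the speed of convergence depends on them. It does not cover distributions that change with $k$, such as mixtures of $k$ separated components.

## 4 The Value of the Constant

**Theorem 4.1.** *For $0<\varepsilon<1$ the following hold.*

*(i) For all $d\ge1$ and $z\ge1$, $\ \Phi_{d,z}(\varepsilon)\ge a\,\varepsilon^{-2d/(d+3)}$.*

*(ii) For all $d\ge1$ and $1\le z\le2$, $\ \Phi_{d,z}(\varepsilon)\le A\big(\varepsilon^{-1}\log(2/\varepsilon)\big)^{2d/(d+3)}$.*

*(iii) As $\varepsilon\to0$, $\ \Phi_{1,2}(\varepsilon)=(1+o(1))\sqrt{3/(2\varepsilon)}$.*

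By Theorem 3.3, it suffices to study one distribution. Let $\lambda_L$ be Lebesgue measure on $[0,L]^d$, with $L$ an integer, and let $k=L^d$. By scaling,
$$\Phi(\varepsilon)=\lim_{L\to\infty}M_k(\lambda_L,\varepsilon)/L^d.\tag{7}$$

*Proof outline.* For (i), the creases of the cost along Voronoi boundaries detect every test function of Sobolev smoothness $(d+3)/2$. We apply this to functions that vanish on the coreset. For (ii), we place an antithetic pair of points in each cell of a grid. For (iii), the midpoint rule with slightly reduced weights is asymptotically optimal. Appendix B contains the complete proofs.

## 5 Conclusion and Future Work

In fixed dimension and with many centers, the optimal coreset size is asymptotically the same for all distributions satisfying (A.1) and (A.2). These assumptions can help: for $k$-median on the line they give $k\cdot\tilde\Theta(\varepsilon^{-1/2})$ points, against $\Omega(k/\varepsilon)$ in the worst case. No further assumption on a fixed distribution improves even the leading constant.

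It remains open to remove the logarithm in Theorem 4.1(ii), to find the order of $\Phi$ for $z>2$, and to compute near-optimal templates efficiently. It would also be interesting to find the corresponding limit for distributions on manifolds.

## Appendix A. Technical results related to Theorem 3.3

### A.1 Proof of Proposition 3.1

Fix $[\varepsilon_0,\varepsilon_1]\subset(0,1)$ and put $b=\Phi(\varepsilon_0)+1$. Let $\varepsilon$ lie in this interval, let $t$ be large, and let $\nu$ be a $(t,\varepsilon)$-template with $\mathbb E\#\nu\le bt$. Set
$$V_\pm(C)=\pm\mathbb E(\nu-\lambda)(f_C)-\varepsilon\,\mathbb E\lambda(f_C).$$

*Step 1: more centers violate both inequalities.* We find $c_1>0$ and $c_2\ge1$, depending only on $\varepsilon_0,\varepsilon_1,d,z$, and $c_2t$-queries $C_\pm$ with $V_\pm(C_\pm)\ge c_1t^{-z/d}$. By (2), $C_-=\operatorname{supp}\nu\cup\{0\}$ works.

For $C_+$, let $r=\kappa t^{-1/d}$ with $\kappa\le1$. Let $\Lambda$ be an independent, uniformly shifted copy of $r\mathbb Z^d$, restricted to within distance $\sqrt d\,r$ of $I$. Then $\mathbb Ef_\Lambda(x)=a_1r^z$ for all $x\in I$, with $a_1=a_1(d,z)>0$. Take a $\kappa r$-net of $I$ of size at most $A(\kappa r)^{-d}$. Form $C_+$ by adding to $\Lambda$ the net points at distance at least $\sqrt d\,r$ from $\operatorname{supp}\nu$.

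On $\operatorname{supp}\nu$ we have $f_{C_+}=f_\Lambda$. At points of $I$ farther than $2\sqrt d\,r$ from $\operatorname{supp}\nu$ we have $g_{C_+}\le\kappa r$. Hence
$$\mathbb E\nu(f_{C_+})\ge a_1(1-\varepsilon_1)r^z,\qquad\mathbb E\lambda(f_{C_+})\le(\kappa^z+Ab\kappa^d)r^z.$$
A sufficiently small $\kappa$ gives the required query.

*Step 2: fewer centers leave slack.* Fix $\beta\in(0,1)$, and let $C$ be a $(1-\beta)t$-query. Using $C_\pm$ with probability $\beta/c_2$, and $C$ otherwise, gives a $t$-query. Its value of $V_\pm$ is nonpositive, so
$$V_\pm(C)\le-(c_1\beta/c_2)t^{-z/d}.$$

*Step 3: slack improves the accuracy.* Let $\rho$ be $\lambda$ moved to a regular grid with at most $\beta t$ points and spacing $O((\beta t)^{-1/d})$. By (1),
$$|(\rho-\lambda)(f_C)|\le\tfrac12\varepsilon_0\lambda(f_C)+c_3t^{-z/d},\qquad c_3=c_3(\beta,\varepsilon_0,d,z).$$
Put $\alpha=\min\{1/2,\ c_1\beta/(2c_2c_3)\}$. In $(1-\alpha)\nu+\alpha\rho$, the slack from Step 2 absorbs the additive error. This mixture is therefore a $((1-\beta)t,\ \varepsilon-\alpha\varepsilon_0/2)$-template, and
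$$\Phi(\varepsilon-\alpha\varepsilon_0/2)\le\frac{\Phi(\varepsilon)+\beta}{1-\beta}.$$
Here $\beta$ is arbitrary and $\alpha$ does not depend on $\varepsilon\in[\varepsilon_0,\varepsilon_1]$. Since $\Phi$ is monotone, it is continuous. ∎

### A.2 Proof of Lemma 3.4

*Step 1: a step density and a weight.* Let $u_0=(1+|x|)^{1+\theta/z}$, so that $\mu(u_0^z)$ and $\int u_0^{-d}$ are finite. Put $q=p^{d/(d+z)}$. By (A.1) and Hölder's inequality, $Z=\int q\in(0,\infty)$.

Let $\kappa=\kappa(\mu,\delta)>0$ be a small number, chosen in Step 3. Nonnegative step functions on finitely many disjoint cubes approximate $q$ in $L^1$ and almost everywhere. By dominated convergence, one of them, $\bar q$, has the following properties. With $\bar p=\bar q^{(d+z)/d}$ and $G=\{|p-\bar p|<\delta\bar p\}$,
$$\bar Z:=\int\bar q\ge Z/2,\qquad\int_{G^c}\bar q\le\delta Z/4,\qquad\int_{\{p>0\}\setminus G}u_0^{-d}\le\kappa.$$

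The singular part of $\mu$ is carried by a Lebesgue null set. Hence there is a compact $E_0\subseteq\{p=0\}$ with $\mu(E_0)=0$ and $\int_{\{p=0\}\setminus E_0}u_0^{-d}\le\kappa$. Multiply $u_0$ by a smooth factor with values in $[1,v_0]$, equal to a large constant $v_0$ on $E_0$ and to $1$ outside a sufficiently small neighborhood of $E_0$. This gives $u\ge u_0$ with
$$\mu(u^z)\le\mu(u_0^z)+1,\qquad\int_{G^c}u^{-d}\le3\kappa,\qquad\operatorname*{ess\,sup}_x\,(1+|x|)|\nabla\log u|<\infty.$$

*Step 2: the blocks.* Put $\tau=(t\bar Z/k)^{1+z/d}$. Tile each cube of the step function on which $\bar q>0$ by grid cubes of side $\ell=(t\bar Z/(k\bar q))^{1/d}$, omitting those that do not fit. Then $\tau\ell^{-z}=\bar p\ell^d$. Choose $K\ge2$ so that $(1-\delta)\bar Z\bar p/\bar q\ge2/K$ wherever $\bar q>0$. This choice does not depend on $t$. Call a grid cube *good* if it satisfies (b). We claim:

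> (∗) For almost every $x\in G$ and every fixed $R$, the ball $B(x,Rk^{-1/d})$ is covered by good cubes with probability tending to one.

Almost every $x\in G$ is interior to a cube of the step function. By the differentiation theorem for measures, almost every $x$ also satisfies $|\mu-p(x)\mathrm{Leb}|(B(x,r))=o(r^d)$ as $r\to0$. The ball in (∗) meets a bounded number of grid cubes. On each of them, $\mu^i\to c\lambda$ in total variation, where $c=p(x)/\bar p(x)$ and $|c-1|<\delta$.

For bounded $f$, the variance of $\mu_n^i(f)$ is at most $\mu^i(f^2)/(nm_i)=O(k/n)$. Thus $\mu_n^i\to c\lambda$ in probability in the bounded-Lipschitz norm. In particular, its support is an $h$-net with probability tending to one. For $1$-Lipschitz $g\ge0$, both the supremum and the Lipschitz constant of $g^z$ on $I$ are at most $A(1+\lambda(g^z))$. This gives (b) and proves (∗).

Let the blocks be the good cubes, after discarding fewer than $N_1$ of them to ensure divisibility. Each block has $\int_{Q_i}\bar q=t\bar Z/k$. By (∗) and dominated convergence, $\int_{G\cap\mathcal O}\bar q\to0$ in probability. Therefore $1\ge Nt/k\ge1-\delta/2-o(1)$. Together with the choice of $K$, this proves (a).

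*Step 3: the remainder.* Define
$$r(x)=\min\{b\,k^{-1/d}u(x),\ c_0(1+|x|)\}.$$
Here $b=b(\mu)\ge1$ is large, and $c_0=c_0(u)\le1/2$ is small enough to make $r$ a $\frac12$-Lipschitz function. The bound on $\nabla\log u$ permits this choice.

For $E\subseteq\operatorname{supp}\mu_n$ and $0<\zeta\le1$, let $D_\zeta(E)$ be a maximal subset of $E$ whose balls $B(y,\zeta r(y)/4)$ are disjoint. Maximality gives $g_{D_\zeta(E)}\le\zeta r$ on $E$. Put $E^+=\bigcup_{y\in E}B(y,r(y)/4)$. The integral of $r^{-d}$ over each of the disjoint balls is at least $a\zeta^d$, so
$$|D_\zeta(E)|\le A\zeta^{-d}\int_{E^+}r^{-d}\le A\zeta^{-d}\Big(b^{-d}k\int_{E^+}u^{-d}+o(k)\Big).\tag{8}$$
For the last step, (A.2) implies that the sample lies in $B(0,n)$ with probability tending to one. The second term of the minimum then contributes $O(\log n)=o(k)$. For bounded support it contributes $O(1)$.

Choose $b$, in terms of $\int u_0^{-d}$ only, so that $\Lambda_1=D_1(\operatorname{supp}\mu_n)$ has at most $k$ points for large $k$. Let $\Lambda_2=\{y+r(y)e_1/8:y\in\Lambda_1\}$, where $e_1$ is a unit vector. Disjointness of the balls gives $g_{\Lambda_2}(y)=r(y)/8$ for $y\in\Lambda_1$. It follows that
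$$r/32\le\max(g_{\Lambda_1},g_{\Lambda_2})\le2r\qquad\text{on }\operatorname{supp}\mu_n.$$
Apply the coreset property to $\Lambda_1$ and $\Lambda_2$, and the law of large numbers to $u^z$. With probability tending to one, every $\rho$ in (c) satisfies
$$\rho(r^z)\le A\mu_n(r^z)\le A_\mu k^{-z/d},$$
where $A_\mu$ does not depend on $\kappa$.

Now take $E=\mathcal O\cap\operatorname{supp}\mu_n$ and $D=D_\zeta(E)$. We have
$$\rho(1_{\mathcal O}f_D)\le A_\mu\zeta^zk^{-z/d},\qquad\tau Nt^{-z/d}\ge(1-\delta)(Z/2)^{1+z/d}k^{-z/d}.$$
A small $\zeta=\zeta(\mu,\delta)$, independent of $\kappa$, gives the cost bound in (c).

Every $x\in E^+$ is within $bk^{-1/d}u(x)$ of $\mathcal O$. By (∗), $\int_{G\cap E^+}u^{-d}\to0$ in probability; the cubes discarded for divisibility contribute only $O(1/k)$. Thus (8) gives $|D|\le A\zeta^{-d}(3\kappa+o(1))k$. This is at most $\delta k$ when $\kappa$ is small enough. ∎

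## Appendix B. Technical results related to Theorem 4.1

Throughout, $k=L^d$ with $L$ large, and $s=(d+3)/2$. For a measure $\nu$ on $[0,L]^d$ we write $\sigma=\nu-\lambda_L$. Also $\langle x\rangle=(1+|x|^2)^{1/2}$, and $H^s$ is the usual Sobolev space.

### B.1 Proof of Theorem 4.1(i)

**Lemma B.1.** *Let $\nu$ be an $\varepsilon$-coreset of $\lambda_L$, with $L\ge A$. For $j\in\mathbb Z^d$, let $F_j$ be smooth and supported in $j+[-2,2]^d$, with $\|F_j\|_{H^s}\le1$. Then $\sum_j|\sigma(F_j)|\le A\varepsilon L^d$.*

*Proof.* *Step 1: local queries.* Let $R$ have a smooth density that is positive exactly on $(4,5)$, and put $R_0=5\sqrt d/2$. Let $\Lambda$ be a uniformly shifted copy of $R\mathbb Z^d$, restricted to within distance $R_0$ of $[0,L]^d$. Then $|\Lambda|\le k/2$. For $x\in[0,L]^d$, the distance $g_\Lambda(x)$ has the law of $R|U|$, with $U$ independent and uniform on $[-\frac12,\frac12]^d$. Define
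$$\varphi(r)=\mathbb E\big((R|U|)^z-r^z\big)_+,\qquad\text{so that}\qquad\varphi'(r)=-zr^{z-1}\,\mathbb P(R|U|>r).$$
This function is smooth on $(0,\infty)$, has negative derivative on $(0,R_0)$, and vanishes beyond $R_0$. On the cube, $\mathbb Ef_{C\cup\Lambda}=\varphi(0)-\varphi(g_C)$. Hence
$$|\sigma(\varphi\circ g_C)|\le A\varepsilon L^d\qquad\text{whenever }1\le|C|\le k/2.\tag{9}$$

For $0<|v|<R_0$ put
$$\Psi_v(x)=\varphi(\max\{|x-v|,|x+v|\})=\varphi(|x-v|)+\varphi(|x+v|)-\varphi(g_{\{\pm v\}}(x)).$$
Let $E_j$ be the supremum of $|\sigma*\Psi_v(y)|$ over these $v$ and over $y\in j+[0,1)^d$. Split $\mathbb Z^d$ into residue classes modulo a large constant. Within one class, at most $k/4$ indices have $E_j\ne0$, and the bumps belonging to different indices have disjoint supports.

Choose any $y_j,v_j$, and split each class by the sign of $\sigma*\Psi_{v_j}(y_j)$, omitting zeros. In each part, apply (9) to $\{y_j+v_j\}$, to $\{y_j-v_j\}$, and to their union. This gives
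$$\sum_jE_j\le A\varepsilon L^d.\tag{10}$$

*Step 2: Fourier estimates.* Use coordinates $x=(x_1,x')$ with $v$ along the first axis. The function $\Psi_v$ is even, continuous and compactly supported. It is smooth up to the boundary on each side of $\{x_1=0\}$. Thus any derivative of $x^\alpha\Psi_v$ of order at most two in $x_1$, and of any order in $x'$, is a finite measure. Consequently
$$|\partial^\alpha\widehat\Psi_v(\xi)|\le A_{\alpha,|v|}\langle\xi_1\rangle^{-2}\langle\xi'\rangle^{-2d}.$$

Moreover, $\partial_1^2\Psi_v$ is an integrable function plus a nonzero negative measure on $\{x_1=0\}$. For $|v|=R_0/2$, the Riemann–Lebesgue lemma therefore gives $|\widehat\Psi_v(\xi)|\ge a|\xi|^{-2}$ whenever $|\xi'|\le a$ and $|\xi|\ge\xi_0$, for a constant $\xi_0\ge1$. Choose $R_1<R_0$ close enough to $R_0$ that $\widehat\Psi_v>0$ on $\{|\xi|\le\xi_0\}$ when $|v|=R_1$. This is possible because $\Psi_v\ge0$ and its support shrinks to the origin as $|v|\uparrow R_0$.

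Now let $v$ have uniform direction and independent length uniform on $\{R_0/2,R_1\}$. For fixed $\xi$ with $|\xi|\ge\xi_0$, the event $|\xi'|\le a$ has probability at least $a|\xi|^{1-d}$. Averaging the preceding estimates gives
$$W(\xi):=\mathbb E\,\widehat\Psi_v(\xi)^2\ge a\langle\xi\rangle^{-2s},\qquad\mathbb E|\partial^\alpha\widehat\Psi_v(\xi)|^2\le A_\alpha\langle\xi\rangle^{-2s}.$$
By Leibniz's rule and Cauchy–Schwarz, $|\partial^\alpha W|\le A_\alpha W$. Hence $\mathbb E|\partial^\alpha(\widehat\Psi_v/W)|^2\le A_\alpha\langle\xi\rangle^{2s}$.

*Step 3: representing a test function.* Let $F=F_0$ and define $G_v$ by $\widehat G_v=\widehat F\,\widehat\Psi_v/W$. Then $F=\mathbb E[G_v*\Psi_v]$. By Plancherel's theorem,
$$\mathbb E\int\langle y\rangle^{2d+2}|G_v(y)|^2\,dy\le A\sum_{|\alpha|\le d+1}\|x^\alpha F\|_{H^s}^2\le A.$$
Cauchy–Schwarz on each unit cube gives
$$|\sigma(F)|=\Big|\mathbb E\int G_v\,(\sigma*\Psi_v)\Big|\le A\sum_i\langle i\rangle^{-d-1}E_i.$$
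By translation, $|\sigma(F_j)|\le A\sum_i\langle i-j\rangle^{-d-1}E_i$. Sum over $j$ and use (10). ∎

Suppose now that an $\varepsilon$-coreset $\nu$ has at most $bL^d$ atoms, where $b\ge1$. At least half of the open unit cubes contain at most $2b$ atoms. Divide each such cube into $\lceil(4b)^{1/d}\rceil^d$ congruent subcubes. Place a rescaled copy of a fixed smooth nonnegative bump in each subcube whose interior has no atom.

The sum $F$ of the bumps in one unit cube has $\nu(F)=0$ and $\lambda_L(F)\ge a$. By interpolation between integer orders, $\|F\|_{H^s}\le Ab^{s/d}$. Lemma B.1 gives $b^{-s/d}\le A\varepsilon$, that is, $b\ge a\varepsilon^{-2d/(d+3)}$. Now apply (7). ∎

### B.2 Proof of Theorem 4.1(ii)

Let $h$ now be the reciprocal of a large integer, and take $L\ge2h^{-s}$. Divide $[0,L]^d$ into cells $T$ of side $h$ with midpoints $y_T$. Let $\nu$ put mass $h^d/2$ at each of $y_T\pm U_T$, where the $U_T$ are independent and uniform on $[-h/2,h/2]^d$. We show that, with positive probability, $\nu$ is an $Ah^s\log(1/h)$-coreset. Since $\#\nu\le2h^{-d}L^d$, this proves (ii) by (7).

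*Reduction to finitely many queries.* Put $g=\min(g_C,h^{-s})$ and $f=g^z$. On each cell, $f_C-f$ oscillates by at most $Ah^s\inf_Tf_C$. Hence $|\sigma(f_C-f)|\le Ah^s\lambda_L(f_C)$.

Centers farther than $h^{-s}$ from the cube do not affect $f$ there. Deleting them and rounding the others to $h^s\mathbb Z^d$ changes $f$ by at most $Ah^s(1+f)$. Also $\nu(1+f)\le A\lambda_L(1+f)$, and $\lambda_L(f_C)\ge aL^d$ by (2). It is therefore enough to prove
$$|\sigma(f)|\le Ah^s\log(1/h)\,Y,\qquad Y:=\lambda_L(1+f)\ge L^d,\tag{11}$$
for the rounded sets. There are at most $\exp(AL^d\log(1/h))$ of these.

*One query.* Put $\Delta_T(u)=2f(y_T)-f(y_T+u)-f(y_T-u)$ and $b_T=\sup_{u\in[-h,h]^d}|\Delta_T(u)|$. Then
$$\sigma(f)=-\frac{h^d}2\sum_T\big(\Delta_T(U_T)-\mathbb E\Delta_T(U_T)\big).$$
We claim that
$$b_T\le\sum_{v\in\{\pm h\}^d}\Delta_T(v)+Ah^2(h+g(y_T))^{z-2}.\tag{12}$$
If $g(y_T)\le2\sqrt d\,h$, then $f\le Ah^z$ on $y_T+[-h,h]^d$, and (12) follows. Otherwise, since $z\le2$, the function $f-\omega|x|^2$ is a minimum of concave functions on this box for $\omega=Ag(y_T)^{z-2}$. Then $\Delta_T(u)+2\omega|u|^2$ is nonnegative and convex. It is bounded by the sum of its values at the vertices, which gives (12).

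For a unit cube $Q$, let $\ell_Q=(1+\sup_Qg)^{z-1}$, and let $n_Q$ count the centers within distance $1$ of $Q$. Near $Q$, the function $f$ is $A\ell_Q$-Lipschitz, so $b_T\le Ah\ell_Q$ for $T\subseteq Q$. For each vertex $v$, the sum $\sum_{T\subseteq Q}\Delta_T(v)$ telescopes along at most $Ah^{1-d}$ lines. Moreover, $\int_Q(h+g)^{z-2}\le1+An_Q\log(1/h)$. Thus
$$\sum_{T\subseteq Q}b_T\le Ah^{2-d}\big(\ell_Q+n_Q\log(1/h)\big).$$
We have $\ell_Q\le A$ when $n_Q>0$, and $\sum_Qn_Q\le AL^d$. Since $2z-2\le z$, we also have $\sum_Q\ell_Q^2\le AY$. Therefore
$$\sum_Tb_T^2\le Ah^{3-d}\log(1/h)\,Y.$$
By Hoeffding's inequality,
$$\mathbb P\big(|\sigma(f)|>A'h^s\log(1/h)Y\big)\le2\exp\big(-aA'^2L^d\log(1/h)\big).$$
For a large constant $A'$, a union bound proves (11). ∎

### B.3 Proof of Theorem 4.1(iii)

Here $d=1$, $z=2$ and $k=L$.

*Upper bound.* Let $\nu$ be the midpoint rule with step $h$, where $1/h$ is an integer. Let $c_1<\dots<c_j$ be the centers of $C$ whose Voronoi cells meet $(0,L)$, and put $b_i=(c_i+c_{i+1})/2$. On $[0,L]$,
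$$f_C(x)=(x-c_1)^2-2\sum_{i<j}(c_{i+1}-c_i)(x-b_i)_+.$$
The rule is exact on affine functions. Also $\sigma(x^2)=-Lh^2/12$ and $-h^2/8\le\sigma((x-b)_+)\le0$ for every $b$. Hence
$$-\frac{Lh^2}{12}\le\sigma(f_C)\le-\frac{Lh^2}{12}+\frac{(c_j-c_1)h^2}4.$$

The cost $Y=\lambda_L(f_C)$ is at least $L/12$, and $c_j-c_1\le L+g_C(0)+g_C(L)\le L+A(1+\sqrt Y)$. So $-h^2\le\sigma(f_C)/Y\le(2+o(1))h^2$, uniformly in $C$ as $L\to\infty$. Dividing the weights by $1+h^2/2$ gives a $\frac32h^2$-coreset for large $L$. By (7),
$$\Phi_{1,2}(\varepsilon)\le\Big\lceil\sqrt{3/(2\varepsilon)}\,\Big\rceil.$$

*Lower bound.* Fix a large integer $N$, and put $w=N^{-2}$ and $R=\Phi_{1,2}(\varepsilon)+1$. By (i), $R\ge N^3$ for small $\varepsilon$. For large $L\ge N$, let $\nu$ be an $\varepsilon$-coreset with at most $RL$ atoms. We place most Voronoi boundaries in gaps of $\nu$ and then move them within these gaps.

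For $1\le i<L$, let $n_i$ count the atoms in the window $[i+x_0,\,i+x_0+w]$. By averaging, some $x_0\in[-\frac12,\frac12]$ has $\sum_in_i\le wRL$. Call $i$ *active* if $N\nmid i$. For active $i$, the window contains an open interval without atoms, with some midpoint $b_i$ and half-length
$$\xi_i=\tfrac12\min\{w/(n_i+1),\,2/R\}.$$
Put $\xi_i=0$ for inactive $i$. Apply $\min(x^{-2},4)\ge3-2x$ at $x=(n_i+1)/(wR)$ and sum over active $i$. This gives
$$\sum_i\xi_i^2\ge(1-A/N)\frac L{4R^2}.\tag{13}$$

Define $C=\{c_1,\dots,c_L\}$ by $c_i=i-\frac12+x_0$ for $i\equiv1\pmod N$, and $c_{i+1}=2b_i-c_i$ for active $i$. Every $c_i$ is within $2/N$ of $i-\frac12+x_0$. Define displacements by $u_1=0$ and $u_i+u_{i+1}=\pm2\xi_i$, taking the plus sign exactly when $u_i\ge0$. Then $|u_i|\le2/R$. Each of $C$ and $C^\pm=\{c_i\pm u_i\}$ has $\lambda_L$-cost at most $(1+A/N)L/12$.

Let $V_1,\dots,V_L$ be the Voronoi partition of $[0,L]$ for $C$. In passing to $C^\pm$, the $i$-th boundary moves a distance $\xi_i$. We have $f_{C^\pm}=(x-c_i\mp u_i)^2$ on $V_i$, except on the swept intervals, which contain no atoms. On the $i$-th swept interval, the integral of $f_{C^\pm}$ is lower than this formula gives by $\xi_i^2$ times the distance between the two new centers. Averaging over the two signs yields the identity
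$$\tfrac12\sigma(f_{C^+}+f_{C^-})-\sigma(f_C)=\sum_iu_i^2\,\sigma(V_i)+\sum_i(c_{i+1}-c_i)\xi_i^2.\tag{14}$$

Sandwich each $1_{V_i}$ between smooth functions supported in $i+[-2,2]$, with $H^2$ norms at most $A_N$ and integrals differing by at most $1/N$. Lemma B.1 gives
$$\sum_i|\sigma(V_i)|\le(1/N+A_N\varepsilon)L.$$
By the coreset property, the left side of (14) is at most $2\varepsilon(1+A/N)L/12$. Combining these bounds with (13), we obtain
$$\frac{\varepsilon(1+A/N)}6\ge\frac{1-A/N-A_N\varepsilon}{4R^2}.$$
Let $\varepsilon\to0$ and then $N\to\infty$. This gives $\liminf_{\varepsilon\to0}\varepsilon\,\Phi_{1,2}(\varepsilon)^2\ge3/2$. ∎
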